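\documentclass[letterpaper,10pt,conference]{ieeeconf}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,mathrsfs}

\newcommand{\mbf}[1]{\mathbf{#1}}
\newcommand{\mbs}[1]{\boldsymbol{#1}}
\newcommand{\mcl}[1]{\mathcal{#1}}
\newcommand{\D}{\mathscr{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bmat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newcommand{\smat}[1]{\left[\begin{smallmatrix}#1\end{smallmatrix}\right]}

\newtheorem{thm}{Theorem}
\newtheorem{defn}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{example}[thm]{Example}

\title{\LARGE \bf A Short Proof of the PIE State Bijection for 2nd-Order 1D PDEs\\ with Periodic and Other Linear Boundary Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\pagestyle{plain}

\begin{abstract}
Under periodic boundary conditions, a function is not determined by its second derivative, and that derivative cannot be chosen freely. Jagt, Chernyshenko and Peet have shown that a 2nd-order Sobolev space on a bounded interval, constrained by homogeneous linear endpoint and integral conditions, is nevertheless in explicit bijection with a subspace of $\R^m\times L_2^n$. Their Partial Integral Equation (PIE) representation of PDEs is built on this bijection. In this paper, their theorem is proved by a single substitution, with the same operators and no added hypotheses. It is shown that inserting the general solution of $\mbf u_{xx}=\mbf v_1$ into all constraints at once leaves two equations, of which one is the formula for the inverse map and the other defines its domain. Both directions of the bijection follow together, without a separate study of the range, the nullspace, or a right-inverse of the second derivative. The equivalence of linear 2nd-order PDEs on such a domain with their PIEs is then obtained as a corollary.
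\end{abstract}

\section{INTRODUCTION}

Partial Differential Equations (PDEs) on an interval come with boundary conditions, and any test for stability has to take these conditions into account. One way to do so is to use the highest spatial derivative as the state. Consider, for example, the heat equation
\begin{equation*}
\mbf u_t(t,x)=\mbf u_{xx}(t,x),\qquad x\in(-1,1).
\end{equation*}
With Dirichlet conditions, $\mbf v=\mbf u_{xx}$ ranges over all of $L_2$, and $\mbf u=\mcl T\mbf v$ for an integral operator $\mcl T$. The PDE becomes $\partial_t\mcl T\mbf v=\mbf v$, a Partial Integral Equation (PIE) in which no boundary conditions remain. With periodic conditions, however, $\mbf v$ must have mean zero, and it carries no information about the mean of $\mbf u$.

The PIE representation was developed in~\cite{peet2021}, and integral terms were included in~\cite{shivakumar2022}. These works, like the more recent~\cite{jagt2026}, require a certain matrix formed from the boundary conditions to be invertible, which excludes the periodic case. For 2nd-order PDEs, this requirement was removed by Jagt, Chernyshenko and Peet~\cite{jagt2025}. They append to $\mbf u_{xx}$ a vector $\mcl F\mbf u\in\R^m$ of weighted integrals of $\mbf u$. Their main theorem~\cite[Thm.~8]{jagt2025} states that, if the weights satisfy a rank condition (which can always be met), then $\D\mbf u:=(\mcl F\mbf u,\mbf u_{xx})$ maps the PDE domain $X$ bijectively onto an explicit subspace $Y\subseteq\R^m\times L_2^n$, with an explicit inverse $\mcl T$.

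The proof in~\cite{jagt2025} assembles $\mcl T$ from parts. After the boundary conditions have been rewritten, one result identifies the constraint on $\mbf u_{xx}$ (Cor.~4), a second inverts $\partial_x^2$ on an auxiliary domain (Prop.~6, proved in an appendix), and a third lifts $\R^m$ into the nullspace of $\partial_x^2$ (Lem.~7). The identities $\mcl T\D=I$ and $\D\mcl T=I$ are then verified separately, each by decomposing the state and applying all three results.

Closely related problems have long been studied for ordinary differential equations. Substituting the general solution into the boundary conditions is a classical technique, and in the singular case it leads to generalized Green's matrices and operators, see~\cite{reid1967,boichuk2004}. The matrix produced by this substitution is called the characteristic matrix in~\cite{mikhailets2023}, where it is used to compute the dimensions of the kernel and cokernel. Nearest to the present setting is the work of Korporal, Regensburger and Rosenkranz~\cite[Sec.~4]{korporal2011}. They add conditions to obtain uniqueness, derive the constraints on the forcing from the left nullspace of this matrix, and compose the Green's operator of a regular problem with a projector.

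In this paper, we show that the theorem of~\cite{jagt2025} needs no auxiliary boundary value problem, projector, generalized inverse, or decomposition into range and nullspace components. Its two assertions amount to the one equivalence
\begin{equation*}
\mbf u\in X,\ \ \D\mbf u=\mbf v
\quad\Longleftrightarrow\quad
\mbf v\in Y,\ \ \mbf u=\mcl T\mbf v,
\end{equation*}
and the classical substitution, applied to the boundary conditions and to $\mcl F$ together, turns the left side into the right side. The theorem and its operators are due to~\cite{jagt2025}, and the substitution is standard. What is contributed here is the reduction of the whole proof to that one step.

The proof is given in Subsec.~\ref{sec:BC} and~\ref{sec:main}. It uses only the fundamental theorem of calculus, Fubini's theorem and elementary linear algebra, and it allows any finite number of boundary conditions. The rest of the paper is not needed for it. In Subsec.~\ref{sec:F3}, we give a simple choice of weights meeting the rank condition, and in Sec.~\ref{sec:PIE}, we deduce the PIE representation.

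\section{Notation}

Fix real numbers $a<b$. We write $L_2^n$ and $L_2^{p\times n}$ for the square-integrable functions on $[a,b]$ with values in $\R^n$ and $\R^{p\times n}$. The Sobolev space $W_2^{2,n}$ consists of those $\mbf u\in L_2^n$ for which $\mbf u$ and $\mbf u_x$ are absolutely continuous and $\mbf u_{xx}\in L_2^n$. Matrix blocks with no rows or no columns are omitted. For $\mbf w\in L_2^n$, let
\begin{align*}
\mbs Z(x)&:=\bmat{I_n&(x-a)I_n},\\
(\mcl V\mbf w)(x)&:=\int_a^x(x-\theta)\mbf w(\theta)\,d\theta=\int_a^x\!\!\int_a^s\mbf w(\theta)\,d\theta\,ds.
\end{align*}
By the fundamental theorem of calculus, the solutions $\mbf u\in W_2^{2,n}$ of $\mbf u_{xx}=\mbf w$ are exactly the functions
\begin{equation}\label{eq:general}
\mbf u=\mbs Zc+\mcl V\mbf w,\qquad c\in\R^{2n},
\end{equation}
and distinct vectors $c$ give distinct functions.

\section{A Direct Proof of the Bijection}\label{sec:bijection}

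For $E\in\R^{p\times 4n}$ and $\mbs F\in L_2^{p\times n}$, define the boundary operator $\mcl B_{E,\mbs F}:W_2^{2,n}\to\R^p$ by
\begin{equation*}
\mcl B_{E,\mbs F}\mbf u:=E\smat{\mbf u(a)\\\mbf u(b)\\\mbf u_x(a)\\\mbf u_x(b)}+\int_a^b\mbs F(x)\mbf u(x)\,dx.
\end{equation*}
This section concerns the PDE domain
\begin{equation}\label{eq:X}
X:=\{\mbf u\in W_2^{2,n}\mid \mcl B_{E,\mbs F}\mbf u=0\}.
\end{equation}
The setting of~\cite{jagt2025} is $p=2n$. We first evaluate a boundary operator on the functions~\eqref{eq:general}, and then state and prove the theorem.

\subsection{The Boundary Operator on the General Solution}\label{sec:BC}

The coefficients that arise are those of~\cite[Defn.~1]{jagt2025}.

\begin{defn}\label{defn:GH}
For a pair $\{E,\mbs F\}$ with any number of rows, let
\begin{align*}
G_{E,\mbs F}&:=E\smat{I_n&0_n\\I_n&(b-a)I_n\\0_n&I_n\\0_n&I_n}+\int_a^b\mbs F(x)\mbs Z(x)\,dx,\\
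\mbs H_{E,\mbs F}(\theta)&:=-E\smat{0_n\\(b-\theta)I_n\\0_n\\I_n}-\int_\theta^b(x-\theta)\mbs F(x)\,dx.
\end{align*}
\end{defn}

In classical terms, $G_{E,\mbs F}$ is the characteristic matrix and $-\mbs H_{E,\mbs F}$ is a Peano kernel. The next lemma is the only computation required. It is also the computation behind~\cite[Lem.~2]{jagt2025}, and we prove it in full.

\begin{lem}\label{lem:BC}
For all $c\in\R^{2n}$ and $\mbf w\in L_2^n$,
\begin{equation*}
\mcl B_{E,\mbs F}(\mbs Zc+\mcl V\mbf w)=G_{E,\mbs F}\,c-\int_a^b\mbs H_{E,\mbs F}\,\mbf w\,d\theta.
\end{equation*}
\end{lem}
\begin{proof}
Evaluating $\mbs Z$ and its derivative at $a$ and $b$ gives $\mcl B_{E,\mbs F}(\mbs Zc)=G_{E,\mbs F}\,c$. The four boundary values of $\mcl V\mbf w$ are $0$, $\int_a^b(b-\theta)\mbf w\,d\theta$, $0$ and $\int_a^b\mbf w\,d\theta$. Since $\mbs F$ and $\mbf w$ are integrable, Fubini's theorem gives
\begin{equation*}
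\int_a^b\mbs F\,\mcl V\mbf w\,dx=\int_a^b\Bigl[\int_\theta^b(x-\theta)\mbs F(x)\,dx\Bigr]\mbf w(\theta)\,d\theta.
\end{equation*}
Hence $\mcl B_{E,\mbs F}\mcl V\mbf w=-\int_a^b\mbs H_{E,\mbs F}\,\mbf w\,d\theta$.
\end{proof}

\subsection{Solving $\D\mbf u=\mbf v$ on the PDE Domain}\label{sec:main}

We now recall the data in the statement of the theorem. Let $G_{E,\mbs F}$ have rank $2n-m$. For a pair $\{E_i,\mbs F_i\}$, we abbreviate $\mcl B_{E_i,\mbs F_i}$, $G_{E_i,\mbs F_i}$ and $\mbs H_{E_i,\mbs F_i}$ to $\mcl B_i$, $G_i$ and $\mbs H_i$.

\begin{defn}\label{defn:ops}
Let $J\in\R^{p\times p}$ be any invertible matrix such that $JE=\smat{E_1\\E_2}$ and $J\mbs F=\smat{\mbs F_1\\\mbs F_2}$, where $G_1$ has full row rank $2n-m$ and $G_2=0$. Let $E_3:=0$, and let $\mbs F_3\in L_2^{m\times n}$ be any function such that $\bar G:=\smat{G_1\\G_3}$ is invertible. Put $\bar{\mbs H}:=\smat{\mbs H_1\\\mbs H_3}$. For $\mbf u\in W_2^{2,n}$ and $\mbf v=(v_0,\mbf v_1)\in\R^m\times L_2^n$, define
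\begin{align}
\D\mbf u&:=(\mcl F\mbf u,\mbf u_{xx}),\qquad \mcl F\mbf u:=\int_a^b\mbs F_3\,\mbf u\,dx,\notag\\
\mcl T\mbf v&:=\mbs Z\,\bar G^{-1}\Bigl(\bmat{0\\v_0}+\int_a^b\bar{\mbs H}\,\mbf v_1\,d\theta\Bigr)+\mcl V\mbf v_1,\label{eq:T}\\
Y&:=\Bigl\{\mbf v\in\R^m\times L_2^n\Bigm|\int_a^b\mbs H_2\,\mbf v_1\,d\theta=0\Bigr\}.\label{eq:Y}
\end{align}
\end{defn}

Such a $J$ exists by row reduction, because $G_{JE,J\mbs F}=JG_{E,\mbs F}$. Such an $\mbs F_3$ is exhibited in Prop.~\ref{prop:F3}. The maps $\mcl T_0v_0:=\mcl T(v_0,0)$ and $\mcl T_1\mbf v_1:=\mcl T(0,\mbf v_1)$ are the operators so named in~\cite{jagt2025}, whose parameters are $\mbs T_0(x)=\mbs Z(x)\bar G^{-1}\smat{0\\I_m}$ and $\mbs T_1(x,\theta)=\mbs Z(x)\bar G^{-1}\bar{\mbs H}(\theta)$. The integral in~\eqref{eq:Y} is the functional denoted there by $\mcl K$. For $p=2n$, the following is therefore exactly~\cite[Thm.~8]{jagt2025}.

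\begin{thm}\label{thm:main}
Let $E\in\R^{p\times4n}$ and $\mbs F\in L_2^{p\times n}$, let $X$ be as in~\eqref{eq:X}, and let $\D$, $\mcl T$ and $Y$ be as in Defn.~\ref{defn:ops}, for any $J$ and $\mbs F_3$ permitted there. Then:
\begin{enumerate}
\item If $\mbf u\in X$, then $\D\mbf u\in Y$ and $\mcl T\D\mbf u=\mbf u$.
\item If $\mbf v\in Y$, then $\mcl T\mbf v\in X$ and $\D\mcl T\mbf v=\mbf v$.
\end{enumerate}
\end{thm}
\begin{proof}
We show that, for $\mbf u\in W_2^{2,n}$ and $\mbf v\in\R^m\times L_2^n$,
\begin{equation}\label{eq:equiv}
\mbf u\in X,\ \ \D\mbf u=\mbf v
\quad\Longleftrightarrow\quad
\mbf v\in Y,\ \ \mbf u=\mcl T\mbf v.
\end{equation}
Taking $\mbf v=\D\mbf u$ then gives 1), and taking $\mbf u=\mcl T\mbf v$ gives 2).

Either side of~\eqref{eq:equiv} implies $\mbf u_{xx}=\mbf v_1$, so we may assume that $\mbf u=\mbs Zc+\mcl V\mbf v_1$. As $J$ is invertible, the left side then says that $\mcl B_1\mbf u=0$, $\mcl B_3\mbf u=v_0$ and $\mcl B_2\mbf u=0$. By Lem.~\ref{lem:BC} and $G_2=0$, these conditions read
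\begin{equation}\label{eq:system}
\bar Gc=\bmat{0\\v_0}+\int_a^b\bar{\mbs H}\,\mbf v_1\,d\theta,
\qquad
0=\int_a^b\mbs H_2\,\mbf v_1\,d\theta.
\end{equation}
By~\eqref{eq:T}, the first equation holds exactly when $\mbf u=\mcl T\mbf v$. By~\eqref{eq:Y}, the second holds exactly when $\mbf v\in Y$.
\end{proof}

The intermediate results of~\cite{jagt2025} can now be read off from~\eqref{eq:system}. The first equation alone shows that $\mbf u=\mcl T\mbf v$ if and only if $\mcl B_1\mbf u=0$ and $\D\mbf u=\mbf v$. Setting $v_0=0$ gives their Prop.~6, and setting $\mbf v_1=0$ gives their Lem.~7. The second equation gives their Cor.~4.

\subsection{A Choice of the Auxiliary Functional}\label{sec:F3}

Thm.~\ref{thm:main} holds for every $\mbs F_3$ that makes $\bar G$ invertible. In~\cite[Lem.~5]{jagt2025}, one such function is constructed from a permutation of the columns of $G_1$ and two polynomials with prescribed moments. It suffices instead to test $\mbf u$ against the nullspace
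\begin{equation*}
X_0:=\{\mbf u\in X\mid\mbf u_{xx}=0\},
\end{equation*}
which is the customary normalization for generalized Green's functions.

\begin{prop}\label{prop:F3}
Let the columns of $N\in\R^{2n\times m}$ form a basis of $\ker G_1$, and let $\mbs F_3:=(\mbs ZN)^T$. Then $\bar G$ is invertible, and $\mcl T_0\mcl F$ is the orthogonal projection of $L_2^n$ onto $X_0$.
\end{prop}
\begin{proof}
If $\bar Gc=0$, then $c=Nz$ for some $z\in\R^m$, and $0=z^TG_3c=\|\mbs Zc\|_{L_2}^2$. Thus $c=0$, so the square matrix $\bar G$ is invertible.

By Lem.~\ref{lem:BC}, $X_0=\{\mbs ZNz\mid z\in\R^m\}$, so the kernel of $\mcl F$ in $L_2^n$ is $X_0^\perp$. For $\mbf u\in L_2^n$, apply Thm.~\ref{thm:main} to $(\mcl F\mbf u,0)\in Y$. This gives $\mcl T_0\mcl F\mbf u\in X_0$ and $\mcl F(\mbf u-\mcl T_0\mcl F\mbf u)=0$, as required.
\end{proof}

With this choice, $\mbs F_3$ is affine, and the quantity $\|\mbf u-\mcl T_0\mcl F\mbf u\|_{L_2}$ whose decay is tested in~\cite[Sec.~V]{jagt2025} is the distance from $\mbf u$ to $X_0$. The next example carries out the proof of Thm.~\ref{thm:main} for periodic conditions.

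\begin{example}
Let $n=1$ and $[a,b]=[-1,1]$, with
\begin{equation*}
\mcl B_1\mbf u=\mbf u(1)-\mbf u(-1),\qquad \mcl B_2\mbf u=\mbf u_x(1)-\mbf u_x(-1).
\end{equation*}
Here $G_1=\bmat{0&2}$ and $G_2=0$. Taking $N=\bmat{\frac12&0}^T$ gives $\mbs F_3=\frac12$, so that $\mcl F\mbf u$ is the mean of $\mbf u$. The system~\eqref{eq:system} becomes
\begin{align*}
2c_2&=-\int_{-1}^1(1-\theta)\mbf v_1(\theta)\,d\theta,\\
c_1+c_2&=v_0-\int_{-1}^1\frac{(1-\theta)^2}{4}\mbf v_1(\theta)\,d\theta,\\
0&=-\int_{-1}^1\mbf v_1(\theta)\,d\theta.
\end{align*}
The last line defines $Y$. Since $\mbs Z(x)c=(c_1+c_2)+xc_2$, the first two lines give
\begin{align*}
(\mcl T\mbf v)(x)=v_0&+\int_{-1}^x(x-\theta)\mbf v_1(\theta)\,d\theta\\
&-\int_{-1}^1\frac{(1-\theta)(1-\theta+2x)}{4}\mbf v_1(\theta)\,d\theta.
\end{align*}
For instance, $v_0=0$ and $\mbf v_1(x)=x$ yield $(x^3-x)/6$, which has mean zero and satisfies both periodic conditions. (In the version of~\cite{jagt2025} consulted here, Ex.~10 has the opposite sign on the last integral. This misprint does not affect the general formulas there.)
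\end{example}

\section{The PIE Representation as a Corollary}\label{sec:PIE}

With the bijection established, passing from a PDE to a PIE is a change of variables. For $n\times n$ polynomial matrices $\mbs A_0,\mbs A_1,\mbs A_2$ in $x$, consider the PDE
\begin{equation}\label{eq:PDE}
\mbf u_t=\mbs A_0\mbf u+\mbs A_1\mbf u_x+\mbs A_2\mbf u_{xx},\qquad\mbf u(t)\in X.
\end{equation}
Following~\cite{jagt2025}, let $\mcl A\mbf v:=\mbs A_0\mcl T\mbf v+\mbs A_1\mcl R\mbf v+\mbs A_2\mbf v_1$. Here $\mcl R:=\partial_x\mcl T$ is given by~\eqref{eq:T} with $\mbs Z$ replaced by $\bmat{0_n&I_n}$ and $\mcl V\mbf v_1$ replaced by $\int_a^x\mbf v_1\,d\theta$. The associated PIE is
\begin{equation}\label{eq:PIE}
\partial_t\bmat{v_0\\\mcl T\mbf v}=\bmat{\mcl F\mcl A\mbf v\\\mcl A\mbf v},\qquad\mbf v(t)\in Y.
\end{equation}
The time derivatives in~\eqref{eq:PDE} and~\eqref{eq:PIE} are taken in the norms of $L_2^n$ and $\R^m\times L_2^n$, respectively, for $t\geq0$.

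\begin{cor}\label{cor:PIE}
In the setting of Thm.~\ref{thm:main}, the maps $\mbf u\mapsto\D\mbf u$ and $\mbf v\mapsto\mcl T\mbf v$ are mutually inverse bijections between the solutions of~\eqref{eq:PDE} with initial state $\mbf u^0\in X$ and the solutions of~\eqref{eq:PIE} with initial state $\D\mbf u^0$. Moreover, $\mbf u$ is differentiable in time in the norm of $W_2^{2,n}$ if and only if $\mbf v=\D\mbf u$ is differentiable in time in the norm of $\R^m\times L_2^n$.
\end{cor}
\begin{proof}
By Thm.~\ref{thm:main}, these maps pair the trajectories $\mbf u(t)\in X$ with the trajectories $\mbf v(t)\in Y$. For such a pair, the second row of~\eqref{eq:PIE} is~\eqref{eq:PDE}. The first row follows from the second, because $v_0=\mcl F\mbf u$ and $\mcl F$ is bounded on $L_2^n$. The last assertion holds because, by their formulas, $\D:W_2^{2,n}\to\R^m\times L_2^n$ and $\mcl T:\R^m\times L_2^n\to W_2^{2,n}$ are bounded linear maps.
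\end{proof}

This recovers~\cite[Thm.~14]{jagt2025}. Solutions are there required to be Fr\'echet differentiable, with no norm specified, and the last assertion of Cor.~\ref{cor:PIE} gives norms in which that requirement passes between $\mbf u$ and $\mbf v$.

\section{Conclusion}

In this paper, the bijection of Jagt, Chernyshenko and Peet between a 2nd-order PDE domain $X$ and a subspace $Y\subseteq\R^m\times L_2^n$ was proved by solving $\D\mbf u=\mbf v$ on $X$ directly. Two integrations leave only a vector $c\in\R^{2n}$ unknown. The remaining constraints then split into an invertible system for $c$, whose solution gives $\mcl T$, and an equation without $c$, which defines $Y$. The argument covers every choice of $J$ and $\mbs F_3$ allowed in the original theorem and produces the same operators, so the PIE on which the stability test of~\cite{jagt2025} is posed is unchanged.

\end{document}
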